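# A short proof of the optimizing properties of the energetical steepest descent

Claude

*Autonomous unpublished manuscript*

**Abstract:** Attouch, Bolte and Redont (2002) attach to a proper, lower semicontinuous, convex function $\Phi$ on a Hilbert space the steepest descent system of the energy $\frac1{b^2}\Phi(x)+\frac12|ax+by|^2$, $b\ne0$. Their main theorem, on the well-posedness and asymptotic behaviour of this system, rests on theorems of Brézis, Lemaire and Bruck. We prove the whole statement without those results. One inequality satisfied by proximal sequences survives the deletion of time points. This lets us construct the trajectory like a Riemann integral. The same inequality gives its regularity, the differential inclusion and the asymptotic properties.

**Keywords:** steepest descent method, proximal method, evolution variational inequality, Hessian-driven damping.

## 1. Introduction

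Throughout, $H$ is a real Hilbert space, $\Phi:H\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous and convex, and $S=\operatorname{argmin}\Phi$ may be empty. Given real numbers $a$ and $b\neq0$, Attouch, Bolte and Redont (2002) minimize $\Phi$ by following the steepest descent of

$$\Psi_{a,b}(x,y)=\frac1{b^2}\Phi(x)+\frac12|ax+by|^2 .$$

They obtain the energetical steepest descent system

$$\text{(ESD)}\qquad\begin{cases}\dot x+\frac1{b^2}\partial\Phi(x)+a[ax+by]\ni0&\text{(ESD1)}\\ \dot y+b[ax+by]=0.&\text{(ESD2)}\end{cases}$$

For $\Phi$ of class $\mathcal C^2$ and $a\ne0$, it amounts to the inertial equation

$$\text{(DIN)}\qquad \ddot x+(a^2+b^2)\dot x+\frac1{b^2}\nabla^2\Phi(x)\dot x+\nabla\Phi(x)=0 .$$

Their main result, Theorem 2.1 of their paper, is Theorem 3.1 below. Its original proof quotes Brézis (1973) for existence and regularity, Lemaire (1996) for convergence of the values, and Bruck (1975) for convergence of the trajectories. The difficulty lies in these quotations. It cannot be avoided through the form of $\Psi_{a,b}$, since for $a=0$, $b=1$, (ESD1) is the steepest descent of an arbitrary $\Phi$.

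Existence and regularity form the long part of a complete proof, and several routes are known.

Brézis (1973) solves the equations given by the Yosida approximation and passes to the limit by maximal monotonicity. A further estimate and a density argument then reach initial points outside the domain of the subdifferential.

The method of Crandall and Liggett (1971) compares proximal sequences on two different time grids. The comparison is made by a double induction in Kobayashi (1975), see also Peypouquet and Sorin (2010). In Ambrosio, Gigli and Savaré (2005, Ch. 4) it is made by interpolation in time and a differential inequality.

The shortest route we know, and the closest to ours, is the dyadic argument of Ambrosio and Gigli (2013, Section 3.2.4). It is sketched there for a function bounded from below and an initial point of finite energy, and Aubin-Frankowski, Sodini and Stefanelli (2025) develop it for general costs. The schemes with steps $\tau$ and $\tau/2$ are tested against each other, the errors are summed over the scales, and interpolated curves are shown to converge.

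We keep this crossed test, but apply it to a larger class of objects, called *descents* below. They are defined on arbitrary sets of times, and *a restriction of a descent is a descent*. It is therefore enough to compare two descents on the **same** grid, which takes one line. There is no interpolation, no sum over scales and no estimate of discrete velocities. There is also only one approximation: it covers functions unbounded from below and initial points of infinite energy, and the inequality passed to the limit has no integral and no error term.

The simplification lies in this arrangement, which we have not met elsewhere. The ingredients are known. The inequality defining a descent is the integrated evolution variational inequality, which is known to imply contraction and regularity of curves (Muratori and Savaré, 2020, Ths. 3.3 and 3.5). For proximal sequences it is a weak form of an estimate of Güler (1991). The asymptotic arguments are the classical ones of Brézis (1973), Opial (1967) and Bruck (1975), and we give them in full.

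Apart from elementary calculus and Hilbert space geometry, we use two textbook facts.

* **(A)** A proper, lower semicontinuous, convex function on a Hilbert space has a continuous affine minorant and is weakly lower semicontinuous. Bounded sequences have weakly convergent subsequences.
* **(B)** A locally Lipschitz map from an interval into a Hilbert space is differentiable almost everywhere, and its increments are the integrals of its derivative.

## 2. From proximal steps to the continuous steepest descent

Let $K$ be a real Hilbert space and let $F:K\to\mathbb R\cup\{+\infty\}$ be proper, lower semicontinuous and convex. Later $K=H\times H$ and $F=\Psi_{a,b}$. For $\lambda>0$, consider the proximal energy

$$\psi_\lambda(p,q)=F(p)+\frac1{2\lambda}|p-q|^2 .$$

By (A), $F$ is bounded from below on bounded sets, and $\psi_\lambda(\cdot,q)$ has bounded sublevel sets and attains its minimum.

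**DEFINITION 2.1** *Let $T\subset[0,+\infty[$. A map $u:T\to K$ is a* descent *on $T$ if*

$$\psi_{t-s}(u(t),w)\le\psi_{t-s}(w,u(s))\qquad\text{for all } s<t \text{ in } T \text{ and all } w\in K. \tag{1}$$

Equivalently, for all $s<t$ in $T$ we have $u(t)\in\operatorname{dom}F$ and

$$2(t-s)\,[F(u(t))-F(w)]\le|u(s)-w|^2-|u(t)-w|^2\qquad\forall w\in\operatorname{dom}F. \tag{2}$$

Restrictions and time translates of descents are descents. The choice $w=u(s)$ in (1) gives

$$F(u(t))+\frac{|u(t)-u(s)|^2}{2(t-s)}\le F(u(s)), \tag{3}$$

so $F\circ u$ is nonincreasing.

**LEMMA 2.1** *On every finite set $\{t_0<\dots<t_n\}$ there is a descent starting from any given $u_0\in K$.*

*Proof.* Put $\lambda_k=t_k-t_{k-1}$ and let $u_k$ minimize $\psi_{\lambda_k}(\cdot,u_{k-1})$. In particular $F(u_k)\le F(u_{k-1})$. For $w\in\operatorname{dom}F$, compare $u_k$ with $u_k+\theta(w-u_k)$, use the convexity of $F$, divide by $\theta$ and let $\theta\downarrow0$. This gives

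$$2\lambda_k[F(u_k)-F(w)]\le2\langle u_k-u_{k-1},w-u_k\rangle\le|u_{k-1}-w|^2-|u_k-w|^2 .$$

Sum over $i<k\le j$ and use $F(u_k)\ge F(u_j)$. The result is (2) for the map $t_k\mapsto u_k$, with $s=t_i$ and $t=t_j$. ∎

**LEMMA 2.2** *Let $u,v$ be descents on a subdivision $s=t_0<\dots<t_n=t$ with steps at most $\tau$, and let $u(s)\in\operatorname{dom}F$. Then*

$$|u(t)-v(t)|^2\le|u(s)-v(s)|^2+2\tau\,[F(u(s))-F(u(t))].$$

*Proof.* Write $u_k=u(t_k)$, $v_k=v(t_k)$ and $\lambda=t_k-t_{k-1}$. Apply (1) to $u$ and then to $v$:

$$\psi_\lambda(u_k,v_k)\le\psi_\lambda(v_k,u_{k-1})\le\psi_\lambda(u_{k-1},v_{k-1}).$$

Thus $|u_k-v_k|^2-|u_{k-1}-v_{k-1}|^2\le2\lambda[F(u_{k-1})-F(u_k)]$. The bracket is nonnegative, so we may replace $\lambda$ by $\tau$ and sum. ∎

**PROPOSITION 2.1** *For every $z_0\in\overline{\operatorname{dom}F}$ there is a descent $z$ on $[0,+\infty[$ with $z(0)=z_0$.*

*Proof.* The finite sets $T\subset[0,+\infty[$ containing $0$ are directed by inclusion. On each of them, Lemma 2.1 provides a descent $z_T$ starting from $z_0$. Fix $t>0$. We claim that the net $z_T(t)$, defined as soon as $t\in T$, is Cauchy.

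Given $\varepsilon>0$, choose $p\in\operatorname{dom}F$ with $|p-z_0|\le\varepsilon$. Let $m\in\mathbb R$ be a lower bound of $F$ on the bounded set $\{q:\psi_t(q,p)\le F(p)\}$. Choose a subdivision $P$ of $[0,t]$ whose largest step $\tau$ satisfies $2\tau[F(p)-m]\le\varepsilon^2$, and a descent $u$ on $P$ starting from $p$. By (3), $F(u(t))\ge m$.

For every $T\supset P$, the restriction of $z_T$ to $P$ is a descent. Lemma 2.2 therefore yields

$$|u(t)-z_T(t)|^2\le|p-z_0|^2+2\tau[F(p)-m]\le2\varepsilon^2 .$$

Since $u(t)$ does not depend on $T$, the claim follows.

By completeness, $z(t)=\lim_Tz_T(t)$ exists for every $t\ge0$. Given $s<t$ and $w\in\operatorname{dom}F$, inequality (1) holds for $z_T$ as soon as $s,t\in T$. It passes to the limit because $F$ is lower semicontinuous. ∎

**PROPOSITION 2.2** *The descent $z$ of Proposition 2.1 has the following properties.*

(i) *It is continuous on $[0,+\infty[$ and Lipschitz continuous on $[\delta,+\infty[$ for every $\delta>0$. Moreover $z(t)\in\operatorname{dom}F$ for $t>0$.*

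(ii) *It satisfies $\dot z(t)+\partial F(z(t))\ni0$ for almost every $t>0$.*

(iii) *It is the only continuous map on $[0,+\infty[$, locally Lipschitz on $]0,+\infty[$, which starts from $z_0$ and satisfies* (ii).

*Proof.* (i) We already know that $z(t)\in\operatorname{dom}F$ for $t>0$. For $0<t\le1$ and $w\in\operatorname{dom}F$, (2) and the monotonicity of $F\circ z$ give

$$|z(t)-w|^2\le|z_0-w|^2+2t[F(w)-F(z(1))].$$

Hence $\limsup_{t\downarrow0}|z(t)-z_0|\le2|z_0-w|$, which can be made arbitrarily small. So $z$ is continuous at $0$.

Now let $0<h\le\delta$ and put $d(t)=|z(t+h)-z(t)|$. Lemma 2.2, applied to $z$ and $z(\cdot+h)$ with $\tau\to0$, shows that $d$ is nonincreasing on $]0,+\infty[$. Let $n=\lfloor\delta/h\rfloor$, so that $\delta/2\le nh\le\delta$. For $t\ge2\delta$, (3) gives

$$n\,d(t)^2\le\sum_{k=0}^{n-1}d(\delta+kh)^2\le2h\,[F(z(\delta))-F(z(2\delta))].$$

Thus $d(t)\le Lh$, with $L^2=\frac4\delta[F(z(\delta))-F(z(2\delta))]$. So $z$ is $L$-Lipschitz on $[2\delta,+\infty[$, and $\delta>0$ is arbitrary.

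(ii) By (B), $z$ is differentiable at almost every $t>0$. At such a point, divide (2) by $2(t-s)$ and let $s\uparrow t$:

$$F(z(t))-F(w)\le\langle\dot z(t),w-z(t)\rangle\qquad\forall w\in\operatorname{dom}F .$$

This says that $-\dot z(t)\in\partial F(z(t))$.

(iii) Let $\tilde z$ be another such map. Adding the two subgradient inequalities gives $\frac{d}{dt}|z-\tilde z|^2\le0$ almost everywhere. So $|z-\tilde z|$ is nonincreasing on $]0,+\infty[$. It tends to $0$ as $t\downarrow0$, hence it vanishes. ∎

## 3. Optimizing properties of (ESD)

The behaviour at infinity follows from three choices of $w$ in (2).

**PROPOSITION 3.1** *Let $z$ be a descent on $[0,+\infty[$. As $t\to+\infty$:*

(i) *$F(z(t))\to\inf F\in[-\infty,+\infty[$;*

(ii) *if $\operatorname{argmin}F\ne\emptyset$, then $z(t)$ converges weakly to a minimizer of $F$;*

(iii) *if $F$ is even, then $z(t)$ converges strongly to a minimizer of $F$.*

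*Proof.* (i) Take any $w\in\operatorname{dom}F$ and $s=0$. Then $F(z(t))\le F(w)+|z(0)-w|^2/(2t)$, so $\limsup F(z(t))\le F(w)$.

(ii) Take $w\in\operatorname{argmin}F$. The left side of (2) is nonnegative, so $|z(t)-w|$ is nonincreasing and has a limit. In particular $z$ is bounded. By (i) and (A), every weak limit of $z(t_n)$ with $t_n\to+\infty$ minimizes $F$. If $p$ and $q$ are two such limits, then

$$2\langle z(t),p-q\rangle=|z(t)-q|^2-|z(t)-p|^2+|p|^2-|q|^2$$

converges. Hence $\langle p,p-q\rangle=\langle q,p-q\rangle$, that is, $p=q$. By (A), $z(t)$ converges weakly to this point.

(iii) Take $w=-z(t)$. The left side of (2) vanishes, so $2|z(t)|\le|z(s)+z(t)|$ for $s<t$. By the parallelogram identity,

$$|z(s)-z(t)|^2\le2|z(s)|^2-2|z(t)|^2 .$$

Thus $|z|^2$ is nonincreasing and converges, and the same inequality shows that $z(t)$ is Cauchy. Its limit minimizes $F$, by (i) and lower semicontinuity. ∎

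We can now prove the theorem of Attouch, Bolte and Redont.

**THEOREM 3.1** *Let $\Phi:H\to\mathbb R\cup\{+\infty\}$ be proper, lower semicontinuous and convex, and let $a,b\in\mathbb R$ with $b\ne0$.*

a) *The inclusion $(\dot x,\dot y)+\partial\Psi_{a,b}(x,y)\ni0$ is the system* (ESD).

b) *If $\Phi$ is of class $\mathcal C^2$ and $a\ne0$, then $x$ is a $\mathcal C^2$ solution of* (DIN) *if and only if $(x,y)$ solves* (ESD) *for some $y$.*

c.1) *For all $x_0\in\overline{\operatorname{dom}\Phi}$ and $y_0\in H$, exactly one pair of maps $x,y:[0,+\infty[\to H$ has the following properties:*

* *$x$ is continuous, $y$ is of class $\mathcal C^1$, $x(0)=x_0$ and $y(0)=y_0$;*
* *$x$ and $\dot y$ are Lipschitz continuous on $[\delta,+\infty[$ for every $\delta>0$;*
* *$x(t)\in\operatorname{dom}\Phi$ for all $t>0$;*
* (ESD1) *holds for almost all $t>0$, and* (ESD2) *holds for all $t>0$.*

c.2) *$\Phi(x(t))\to\inf\Phi$ as $t\to+\infty$, including when $\inf\Phi=-\infty$.*

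c.3) *If $S\ne\emptyset$, there is $x_\infty\in S$ such that $x(t)\to x_\infty$ and $y(t)\to-\frac abx_\infty$ weakly.*

c.4) *If $\Phi$ is even, then $S\neq\emptyset$ and both convergences are strong.*

*Proof.* Take $K=H\times H$ and $F=\Psi_{a,b}$. This function is proper, lower semicontinuous and convex, with domain $\operatorname{dom}\Phi\times H$. Write $r=ax+by$. Since $b\ne0$, the map $(x,y)\mapsto(x,r)$ is a linear bijection, and it separates the variables in $F=\frac1{b^2}\Phi(x)+\frac12|r|^2$. In particular,

$$\inf F=\frac1{b^2}\inf\Phi,\qquad\operatorname{argmin}F=\Big\{\Big(x,-\frac abx\Big):x\in S\Big\}. \tag{4}$$

a) For $x\in\operatorname{dom}\Phi$, the relation $(\xi,\eta)\in\partial F(x,y)$ means that, for all $x',r'\in H$,

$$\Big[\frac{\Phi(x')-\Phi(x)}{b^2}-\Big\langle\xi-\frac ab\eta,x'-x\Big\rangle\Big]+\Big[\frac{|r'|^2-|r|^2}2-\Big\langle\frac\eta b,r'-r\Big\rangle\Big]\ge0 .$$

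The first bracket vanishes at $x'=x$ and the second at $r'=r$. So the condition holds exactly when each bracket is always nonnegative, that is, when $\eta=br$ and $\xi\in\frac1{b^2}\partial\Phi(x)+ar$.

c.1) Let $z=(x,y)$ be the descent starting from $(x_0,y_0)$ given by Proposition 2.1. By Proposition 2.2 and a), $x$ has the stated properties and (ESD) holds almost everywhere. The function $r$ is continuous on $[0,+\infty[$ and Lipschitz on each $[\delta,+\infty[$. By (B) and continuity at $0$,

$$y(t)=y_0-b\int_0^tr(s)\,ds ,$$

which gives the assertions on $y$ and (ESD2). Uniqueness follows from Proposition 2.2 (iii).

c.2) We have $\inf\Phi\le\Phi(x(t))\le b^2F(z(t))$. The last term tends to $\inf\Phi$, by Proposition 3.1 (i) and (4).

c.3) and c.4) Apply Proposition 3.1 (ii) and (iii) together with (4), noting that $F$ is even when $\Phi$ is.

b) We use the same elimination as the original proof. For $x$ of class $\mathcal C^2$ and $y$ of class $\mathcal C^1$, set

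$$E_1=\dot x+\frac1{b^2}\nabla\Phi(x)+ar,\qquad E_2=\dot y+br .$$

Then

$$\dot E_1+b^2E_1-abE_2=\ddot x+(a^2+b^2)\dot x+\frac1{b^2}\nabla^2\Phi(x)\dot x+\nabla\Phi(x). \tag{5}$$

Let $(x,y)$ solve (ESD). By (ESD1), $\dot x$ agrees almost everywhere with a continuous function. So $x$ is $\mathcal C^1$ by (B), and then $\mathcal C^2$ by (ESD1) again. Now $E_1=E_2=0$, and (5) gives (DIN).

Conversely, let $x$ solve (DIN). Since $ab\ne0$, the equation $E_1=0$ defines a $\mathcal C^1$ function $y$, and (5) gives $E_2=0$. Thus $(x,y)$ solves (ESD). By Proposition 2.2 (iii), it is the solution of c.1) starting from $(x(0),y(0))$. ∎

REMARKS. 1. Sections 2 and 3 use the form of $\Psi_{a,b}$ only in the last proof. Propositions 2.1, 2.2 and 3.1 therefore also replace the results of Brézis, Lemaire and Bruck quoted for the entropy-like system in Attouch, Bolte and Redont (2002, Th. 4.1).

2. The constructions discussed in Section 1 reach settings that we do not treat, such as general monotone operators or metric spaces. Ours needs a potential, since the errors in Lemma 2.2 add up to a difference of two values of $F$.

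## References

AMBROSIO, L. and GIGLI, N. (2013) A user's guide to optimal transport. *Lecture Notes in Mathematics*, **2062**, Springer, 1–155.

AMBROSIO, L., GIGLI, N. and SAVARÉ, G. (2005) *Gradient Flows in Metric Spaces and in the Space of Probability Measures.* Birkhäuser, Basel.

ATTOUCH, H., BOLTE, J. and REDONT, P. (2002) Optimizing properties of an inertial dynamical system with geometric damping. Link with proximal methods. *Control and Cybernetics*, **31**, No. 3.

AUBIN-FRANKOWSKI, P.-C., SODINI, G.E. and STEFANELLI, U. (2025) Evolution variational inequalities with general costs. arXiv:2505.00559.

BRÉZIS, H. (1973) *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert.* Mathematics Studies 5, North-Holland.

BRUCK, R.E. (1975) Asymptotic convergence of nonlinear contraction semigroups in Hilbert space. *Journal of Functional Analysis*, **18**, 15–26.

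CRANDALL, M.G. and LIGGETT, T.M. (1971) Generation of semi-groups of nonlinear transformations on general Banach spaces. *American Journal of Mathematics*, **93**, 265–298.

GÜLER, O. (1991) On the convergence of the proximal point algorithm for convex minimization. *SIAM Journal on Control and Optimization*, **29**, 403–419.

KOBAYASHI, Y. (1975) Difference approximation of Cauchy problems for quasi-dissipative operators and generation of nonlinear semigroups. *Journal of the Mathematical Society of Japan*, **27**, 640–665.

LEMAIRE, B. (1996) An asymptotical variational principle associated with the steepest descent method for a convex function. *Journal of Convex Analysis*, **3**, 63–70.

MURATORI, M. and SAVARÉ, G. (2020) Gradient flows and Evolution Variational Inequalities in metric spaces. I: Structural properties. *Journal of Functional Analysis*, **278**, 108347; arXiv:1810.03939.

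OPIAL, Z. (1967) Weak convergence of the sequence of successive approximations for nonexpansive mappings. *Bulletin of the American Mathematical Society*, **73**, 591–597.

PEYPOUQUET, J. and SORIN, S. (2010) Evolution equations for maximal monotone operators: asymptotic analysis in continuous and discrete time. *Journal of Convex Analysis*, **17**, 1113–1163; arXiv:0905.1270.
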